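# Gaussian Process Optimization under Latent Constraints: Minimax Regret from Failure Labels Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian process optimization in which an evaluation outside an unknown feasible region returns only a failure label. When the optimum is on the boundary of that region, the existing regret bound decays more slowly than $T^{-1/d}$, however smooth the kernel is. We determine the cost of such failures up to logarithmic factors. Under a cone condition alone, the additional simple regret is $\tilde\Theta(T^{-1/(d-1)})$. If the boundary near the optimum is formed by an unknown number of nondegenerate $C^s$ constraints, it is $\tilde\Theta(T^{-s/(d-1)})$, even at corners. If the constraints are analytic, degenerate or not, polylogarithmically many failures suffice for the failure-free cumulative regret $\tilde O(\sqrt{T\gamma_T})$. One algorithm attains all these bounds. Its only input concerning the constraints is the number of failures that the user tolerates.

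## 1 Introduction

Gaussian process (GP) optimization is often applied to experiments that can end without a measurement, as when a simulator crashes or a material does not form. Iwazaki, Takeno, Tanabe and Irie [1] analyzed this situation as the problem

$$\max_{x\in\mathcal X} f(x)\quad\text{subject to}\quad c(x)=0, \tag{1}$$

where $c:\mathcal X\to\{0,1\}$ is unknown and deterministic, and a query with $c(x)=1$ reveals nothing about $f$. They emphasized that $c$ may result from several latent constraints. The user observes neither their values, nor their number, nor which of them caused a failure.

The difficult case is an optimum on the boundary of the feasible region, which occurs whenever a constraint is binding. For this case, Theorem B.2 of [1] gives simple regret $\tilde O(\gamma_T/\sqrt T+T^{-\alpha})$ with $\alpha<1/d$, where $\gamma_T$ is the maximum information gain. The second term removes the benefit of the kernel assumption, and its necessity was left open. More fundamentally, it was not known whether failure labels can carry enough information to optimize as quickly as in a problem without failures.

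**Our contribution.** We give an algorithm that fails at most a prescribed number $N$ of times. Its simple regret is $\tilde O(\sqrt{\gamma_T/T})$ and its cumulative regret is $\tilde O(\sqrt{T\gamma_T})$, plus the following terms.

| Feasible region near the optimum | Additional simple regret | Additional cumulative regret, best $N$ |
|---|---|---|
| Contains a cone, as in [1] | $\tilde\Theta(N^{-1/(d-1)})$ | $\tilde\Theta(T^{1-1/d})$ |
| Finitely many nondegenerate $C^s$ constraints | $\tilde\Theta(N^{-s/(d-1)})$ | $\tilde\Theta(T^{(d-1)/(s+d-1)})$ |
| Finitely many analytic constraints | $O(1/T)$ for $N=\mathrm{polylog}(T)$ | $\mathrm{polylog}(T)$ |

The first row answers the necessity question of [1]. The other rows show that smooth latent constraints remove the obstruction. In particular, suppose the constraints belong to the same Gaussian or Matérn function space as the objective and satisfy a standard constraint qualification. Then **failures do not change the minimax regret, up to logarithmic factors**. All assumptions on $c$ are local, and $c$ is arbitrary away from the optimum.

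**Related work.** Bachoc et al. [2] model failure by the sign of one latent GP and prove convergence without a rate. Stochastic failures, a different model, are treated in [3]. To our knowledge, [1] has the best earlier bounds for a boundary optimum in (1). Without failures, near-optimal regret is obtained from confidence bounds for nonadaptive designs [5, 6], and lower bounds are given in [8]. Our outer loop follows this approach.

The exponent $s/(d-1)$ is known from active learning of a boundary that is a single smooth graph in a known direction [9, 10]. Our lower bound adapts the bump construction used there. The upper bounds of [9, 10] do not give our rates, since a boundary formed by two smooth constraints is in general only Lipschitz. Optimization with membership oracles [11] achieves logarithmic dependence on the accuracy, but requires convexity.

Bisection along paths between differently labeled points appears in [12]. Multiplying equations to fit an unlabeled union of varieties is the idea behind generalized PCA [13]. Lemma 4.1 is an eluder-type bound [14]. It is a sequential counterpart of the coresets for projective clustering in [15, 16], from which we borrow the dyadic grouping, and it uses an Erdős–Rado pigeonhole argument.

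## 2 Preliminaries

**Problem setup.** Let $\mathcal X=[0,1]^d$ with $d\ge2$. We write $\|\cdot\|$ for the infinity norm and $Q(x,r)$ for its closed ball in $\mathbb R^d$. Set $c=1$ outside $\mathcal X$, and let $S=\{c=0\}\ne\emptyset$. Boundaries and interiors are taken in $\mathbb R^d$. Let $x^*$ maximize $f$ over the closure of $S$.

At step $t\le T$, the user queries $x_t$ and sees $c(x_t)$. A success also returns $f(x_t)+\epsilon_t$, where $\epsilon_t$ is conditionally $\sigma$-sub-Gaussian. The horizon $T\ge16$ is known.

**Regret.** As in [1], a point $x\in S$ has regret $f(x^*)-f(x)$, and a point outside $S$ has regret $f(x^*)-\min_{\mathcal X}f$. The simple regret $r_T$ is the regret of the final estimate. The cumulative regret $R_T$ is the total regret of the queries. We denote the number of failures by $F_T$.

**Regularity assumptions for the objective function.** We assume $\|f\|_{\mathcal H_k}\le B$, where $\mathcal H_k$ is the reproducing kernel Hilbert space of a known kernel satisfying

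$$k(x,x)\le1,\qquad \|k(x,\cdot)-k(x',\cdot)\|_{\mathcal H_k}\le L\|x-x'\|.$$

Thus $|f|\le B$ and $f$ is $BL$-Lipschitz. The Gaussian kernel and the Matérn kernels with $\nu>1$ qualify.

**Gaussian process modeling.** Let $\mu_X$ and $\sigma_X$ be the posterior mean and standard deviation after observations at a list $X$, under the prior $\mathcal{GP}(0,k)$ and noise variance $\sigma^2$. The function $\sigma_X$ is $L$-Lipschitz, because $\sigma_X(x)$ is the norm of a fixed contraction applied to $k(x,\cdot)$. Let $\gamma_T=\max_{|X|=T}\frac12\ln\det(I+\sigma^{-2}K_X)$, where $K_X$ is the kernel matrix. We use two standard facts.

**Lemma 2.1** ([5], [4]).

1. *If the inputs $X$ and their query times are determined before the first of these observations, then for each $x$ and $z>0$, $|f(x)-\mu_X(x)|\le(B+z)\sigma_X(x)$ with probability at least $1-2e^{-z^2/2}$.*
2. *For any $x_1,\dots,x_n$ with $n\le T$, $\sum_{i}\sigma^2_{(x_1,\dots,x_{i-1})}(x_i)\le2\gamma_T/\ln(1+\sigma^{-2})$.*

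Part 1 holds for conditionally sub-Gaussian noise because the regression weights $w$ are fixed in advance and $\sigma_X^2(x)=\|k(x,\cdot)-\sum_iw_ik(x_i,\cdot)\|_{\mathcal H_k}^2+\sigma^2\|w\|_2^2$.

**Regularity assumptions for the failure function.** We consider three conditions. The algorithm is not told which one holds.

**Assumption 2.2** (Cone). *There are $\zeta\in(0,1]$ and $v$ with $\|v\|=1$ such that $Q(x^*+tv,\zeta t)\subset S$ for all $t\in(0,\zeta]$.*

For $x^*\in S$, this is Assumption B.1 of [1] up to the value of $\zeta$.

For $s>1$, write $\|g\|_{C^s}\le1$ if the partial derivatives of order at most $q=\lceil s\rceil-1$ are bounded by $1$, and those of order $q$ are $(s-q)$-Hölder with constant $1$.

**Assumption 2.3** (Smooth latent constraints). *Assumption 2.2 holds, and there are functions $g_1,\dots,g_m$ on $U=Q(x^*,\zeta)$ with $\|g_j\|_{C^s}\le1$ such that*

$$\partial S\cap U\subset\bigcup_j\{g_j=0\},\qquad \min_j|g_j(x^*+tv)|\ge\zeta t\quad\text{for }t\in(0,\zeta].$$

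The main example is $S=\{g_1\le0,\dots,g_m\le0\}$, with the faces of $\mathcal X$ counted as constraints. After rescaling, the assumption holds for some $\zeta$ if all constraints active at $x^*$ have negative derivative in a common direction. This is the Mangasarian–Fromovitz constraint qualification. Unions and other Boolean combinations are also allowed.

**Assumption 2.4** (Analytic latent constraints). *The point $x^*$ is in the closure of the interior of $S$. Near $x^*$, the label $c(x)$ is determined by the signs of finitely many real-analytic functions at $x$.*

This permits cusps and vanishing gradients. It holds automatically if $S=\{x\in\mathcal X:g_1(x)<0,\dots,g_m(x)<0\}$ with $g_j$ analytic near $\mathcal X$. It therefore covers the failure model of [2] with Gaussian covariance, for any number of latent functions.

## 3 Proposed algorithm

**Philosophy of algorithm construction.** Bisection between a success and a failure finds an approximate *zero* of some latent constraint. We fit GPs to these zeros and use only their posterior variances. Where the variance is small, some constraint must be close to zero. Such points form a barrier that a path with a good feasibility margin cannot cross.

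The algorithm tries only points that can be reached from a center without crossing the barrier. If such a point fails, it bisects along a path that avoids the barrier. The resulting zero has large posterior variance, which can happen only a few times. The algorithm never needs to learn the whole feasible region.

**Trials and probes.** The outer loop maintains a *wanted set* $W\subset\mathcal X$. A *trial* is a query at a point of $W$. A successful trial may shrink $W$, and nothing else changes it. A *probe* is a query made only for its label. Probes outside $\mathcal X$ are declared failures without being evaluated. Failed trials and all probes count as *waste*. All choices left open below are made by fixed deterministic rules.

**Search within a cube.** Fix a cube $Q(y,h)$ with $h\le1$ and positive integers $q,\hat m,b$. Put $\rho=2^{-b}$ and $D=\binom{q+d}{d}$. Let $\phi(x)\in\mathbb R^D$ list the monomials of degree at most $q$ in $(x-y)/h$. For a list $Z$, define

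$$\lambda(x\mid Z)=\phi(x)^\top\Big(\rho^2I+\sum_{z\in Z}\phi(z)\phi(z)^\top\Big)^{-1}\phi(x). \tag{2}$$

This is the posterior variance of a polynomial-kernel GP, divided by its noise variance $\rho^2$.

We do not know which constraint vanishes at which point of $Z$. We therefore call $x$ *clear* if **some** partition of $Z$ into $\hat m$ possibly empty parts satisfies $\lambda(x\mid Z_j)>1$ for every $j$.

The search uses the grid $\Gamma=(y+h\rho\mathbb Z^d)\cap Q(y,h)$, ordered so that $y$ comes first. Grid points at distance $h\rho$ are adjacent.

> **Algorithm 1** Explore$(y,h,q,\hat m,b)$
>
> 1. Let $Z$ be the empty list.
> 2. Let $O$ be the component of $y$ in the graph of clear grid points, or $\emptyset$ if $y$ is not clear. If $O\cap W=\emptyset$, return.
> 3. Make a trial at the first point $x\in O\cap W$. If it succeeds, go to 2.
> 4. Probe $y$. If it fails, return.
> 5. Take a simple path from $y$ to $x$ in $O$. By bisection with probes, find two consecutive points on it with different labels. Append the failing one to $Z$ and go to 2.

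**Selection of cubes.** Cubes contained in $S$ produce no waste. We exploit this by arranging cubes in chains that share a small allowance.

For positive integers $n,a$, put $h=2^{-a}$ and $\ell=\lceil1/(nh)\rceil$. An *$(n,a)$-chain* is a sequence of centers $(y_0+ihu)_{0\le i<\ell}$ such that:

- $u\in n^{-1}\mathbb Z^d$ and $\|u\|=1$;
- $y_0\in(h/n)\mathbb Z^d\cap[-1,2]^d$;
- $\lfloor y_{0,j}/h\rfloor$ is divisible by $\ell$ for some coordinate $j$.

That coordinate has at most $n(3n+1)$ possible values, and each other coordinate has at most $3n/h+1$. Hence the number $\Lambda_{n,a}$ of chains is $O_{d,n}(2^{a(d-1)})$.

For $\theta=(n,a,q,\hat m,b)\in\mathbb N_+^5$, let $\pi_\theta=\prod_{i=1}^5[\theta_i(\theta_i+1)]^{-1}$. These weights sum to one.

> **Algorithm 2** Sweep$(N_0)$
>
> 1. At each estimate $\hat x_i$ from an earlier phase, make trials as long as $\hat x_i\in W$.
> 2. For each $\theta$, give every $(n,a)$-chain the allowance $\lfloor N_0\pi_\theta/\Lambda_{n,a}\rfloor$.
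> 3. For each $\theta$ and chain with positive allowance, run Explore at the successive centers. Abandon the chain as soon as its waste reaches its allowance.

Only finitely many allowances are positive, and a sweep wastes at most $N_0$ queries.

**Outer loop and estimated solution.** Let $\mathcal D\subset\mathcal X$ be a grid of at most $(LT+1)^d$ points, with a rounding map satisfying $\|x-[x]\|\le1/(LT)$. Given a failure budget $N$ and $\delta\in(0,1)$, set

$$P=\lceil\tfrac12\log_2T\rceil,\qquad N_0=\lfloor N/(2P)\rfloor,\qquad\beta=B+\sqrt{2\ln(2P|\mathcal D|/\delta)}.$$

> **Algorithm 3** Zero-set guided phased elimination
>
> Set $A=\mathcal X$. For $p=1,\dots,P$:
>
> 1. Let $X$ be empty. Run Sweep$(N_0)$ with $W=\{x\in A:\sigma_X([x])>2^{-p}\}$, appending each successful trial to $X$.
> 2. Replace $A$ by $A\setminus W$. Set $\hat f(x)=\mu_X([x])$ and $\hat f_{\max}=-\infty$.
> 3. Run Sweep$(N_0)$ with $W=\{x\in A:\hat f(x)>\hat f_{\max}+\beta2^{-p}\}$. After each successful trial $x$, set $\hat f_{\max}=\hat f(x)$ and $\hat x_p=x$.
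> 4. Replace $A$ by $\{x\in A:\hat f(x)\ge\hat f_{\max}-4\beta2^{-p}\}$.
>
> Then query $\hat x_P$ repeatedly. Stop after $T$ queries in total, and output $\hat x_p$ for the last completed phase, or any point if there is none.

## 4 Theoretical analysis

The lemmas, the proposition and the theorems of this section are proved in Appendix A.

**Key of regret analysis.** The first lemma shows that few zeros are ever collected, although their assignment to constraints is never determined. It holds for every $c$.

**Lemma 4.1.** *Let $J=\lceil\log_2(D/\rho^2)\rceil$. In Algorithm 1,*

$$|Z|\le M:=\begin{cases}6DJ&\text{if }\hat m=1,\\(2\hat mJ)^{15\hat mD^2}&\text{if }\hat m\ge2.\end{cases}$$

*The waste is at most $5dbM$, and it is zero if $Q(y,h)\subset S$.*

The second lemma shows that the barrier does not block a path with sufficient margin.

**Lemma 4.2.** *Let $y\in S$. When Algorithm 1 returns, $y\notin W$.*

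*Suppose in addition that $g_1,\dots,g_{\hat m}$ are $K$-Lipschitz on $Q(y,h)$, that their zero sets cover $\partial S\cap Q(y,h)$, and that $|g_j-\vartheta_j^\top\phi|\le K\rho$ on $Q(y,h)$ for vectors with $\|\vartheta_j\|_2\le K$. Let a continuous path in $Q(y,h)$ join $y$ to $x'$, with*

$$\min_j|g_j|\ge5K\rho\sqrt M\quad\text{along the path}. \tag{3}$$

*Then a grid point $x^\circ$ nearest to $x'$ belongs to $S$, and $x^\circ\notin W$ when Algorithm 1 returns.*

It follows that every sweep accounts for one fixed feasible point close to $x^*$.

**Proposition 4.3.** *Under each assumption of Section 2, there is a constant $C$ with the following property. For every $N_0\ge C$, there is $x^\circ\in S$ with $\|x^\circ-x^*\|\le\Delta(N_0)$ such that every completed sweep ends with $x^\circ\notin W$, whatever the wanted sets are. Here:*

- *(a) Under Assumption 2.2, $\Delta(N_0)=C(N_0^{-1}\ln^2N_0)^{1/(d-1)}$ with $C=C(d,\zeta)$.*
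- *(b) Under Assumption 2.3, $\Delta(N_0)=C(\ln N_0)^CN_0^{-s/(d-1)}$ with $C=C(d,\zeta,s,m)$.*
- *(c) Under Assumption 2.4, $\Delta(N_0)=C\exp(-N_0^{1/(d+6)}/C)$ with $C=C(S,x^*)$.*

**Regret bound.** Our main theorem combines this proposition with the outer loop.

**Theorem 4.4.** *Suppose that Assumption 2.2, 2.3 or 2.4 holds, and take $C$ and $\Delta$ from Proposition 4.3. Let $N\le T/2$, $N_0\ge C$ and $H=3+8\gamma_T/\ln(1+\sigma^{-2})$. Then Algorithm 3 always has $F_T\le N$. With probability at least $1-\delta$,*

$$r_T\le30\beta\sqrt{H/T}+BL\,\Delta(N_0), \tag{4}$$

$$R_T\le54\beta\sqrt{HT}+2BN+BLT\,\Delta(N_0). \tag{5}$$

In case (c), taking $N_0$ of order $(\ln T)^{d+7}$ gives $\Delta(N_0)\le1/T$ for large $T$. This proves the following.

**Corollary 4.5.** *Under Assumption 2.4, let $N=\lceil(\ln T)^{d+8}\rceil$. For all sufficiently large $T$, Algorithm 3 fails at most $N$ times and, with probability at least $1-\delta$,*

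$$R_T=O\big(\sqrt{T\gamma_T\ln(T/\delta)}\big),\qquad r_T=O\big(\sqrt{\gamma_T\ln(T/\delta)/T}\big).$$

**Lower bound.** In cases (a) and (b), the trade-off between failures and regret is optimal up to logarithmic factors.

**Theorem 4.6.** *Suppose that some element of $\mathcal H_k$ is $C^\infty$ with nonzero gradient near an interior point of $\mathcal X$. For every $s\ge1$, there are $\zeta,\kappa>0$ with the following property. For every possibly randomized algorithm and all integers $T,N\ge1$, there is an instance with a unique optimum such that:*

1. *Assumption 2.2 holds, and if $s>1$, Assumption 2.3 holds with $m=1$.*
2. *Each failure has regret at least $\kappa$.*
3. *With probability at least $1/2$, either $F_T\ge N$, or every query and the final estimate have regret at least $\kappa N^{-s/(d-1)}$.*

*This holds even if $f$ is revealed to the algorithm.*

For the Gaussian and Matérn kernels, the hypothesis is satisfied by $k(0,\cdot)$. Put $\omega=1/2$ for the former and $\omega=\nu/(2\nu+d)$ for the latter. It is known that $\gamma_T=\tilde O(T^{1-2\omega})$ [4, 7]. With Gaussian noise and $S=\mathcal X$, the minimax expected simple and cumulative regrets are $\Omega(T^{-\omega})$ and $\Omega(T^{1-\omega})$ [8].

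**Corollary 4.7** (Minimax rates). *Let $k$ be Gaussian, or Matérn with $\nu>1$, and let the noise be Gaussian. Fix $s\ge1$, $m\ge2d$ and a sufficiently small $\zeta$. Over the instances satisfying Assumption 2.3, or Assumption 2.2 if $s=1$,*

$$\inf\sup\mathbb E\,r_T=\tilde\Theta\big(T^{-\omega}+T^{-\frac{s}{d-1}}\big),\qquad\inf\sup\mathbb E\,R_T=\tilde\Theta\big(T^{1-\omega}+T^{\frac{d-1}{s+d-1}}\big).$$

*Proof.* For the upper bounds, apply Theorem 4.4 with $\delta=1/T$, taking $N=\lfloor T/2\rfloor$ and $N=\lceil T^{(d-1)/(s+d-1)}\rceil$ respectively. The class contains $S=\mathcal X$ with every $f$: use the $2d$ faces as constraints and an inward sign vector as $v$. Hence [8] gives the first term of each lower bound. Theorem 4.6 gives the second terms, with $N=T+1$ and $N=\lceil T^{(d-1)/(s+d-1)}\rceil$ respectively. ∎

**When failures do not affect the rate.** The cumulative regret has its failure-free exponent exactly when

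$$s\ge s_*:=\frac{(d-1)\omega}{1-\omega}.$$

For the Gaussian kernel, $s_*=d-1$, and elements of $\mathcal H_k$ are $C^\infty$. For the Matérn kernel, $s_*=\nu(d-1)/(\nu+d)<\nu$, and elements of $\mathcal H_k$ are $C^s$ for every $s<\nu$ by Sobolev embedding. Constraints from the same space as the objective are thus above the threshold, as claimed in Section 1.

## 5 Practical considerations

**Selection of $N$.** For simple regret, $N=\lfloor T/2\rfloor$ is near-optimal for all $s$, $m$ and $\zeta$ simultaneously. For cumulative regret, $N=\lceil T^{1-\omega}\rceil$ is near-optimal whenever $s\ge s_*$. Only below this threshold does our choice of $N$ depend on $s$.

**Computation and constants.** Our results concern the number of evaluations in fixed dimension. We claim no running-time bound: the grids are fine, and the test for clear points ranges over partitions. The logarithmic exponent in Proposition 4.3(b) grows with $d$, $s$ and $m$. In the analytic case, the constants depend on the instance and the exponent $d+8$ is not optimized. We report no numerical experiments.

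## 6 Conclusions

We determined the minimax regret of GP optimization with deterministic failures and a boundary optimum, up to logarithmic factors. Under a cone condition alone, a dimension-dependent term is unavoidable. With finitely many sufficiently smooth latent constraints, failure labels suffice to recover the rate of optimization without failures. A computationally efficient version of the zero-set search remains to be found.

# A Proofs of Section 4

## A.1 Preliminaries for proofs

We first bound the length of a nearly greedy sequence. The important point is that the bound does not depend on $V_0$.

**Lemma A.1.** *Let $V_0$ be positive definite, $w_1,\dots,w_R\in\mathbb R^D$, $V_r=V_0+\sum_{i\le r}w_iw_i^\top$ and $\lambda_r=w_r^\top V_{r-1}^{-1}w_r$. Suppose that $\lambda_r>1$ and $w_i^\top V_{r-1}^{-1}w_i\le2\lambda_r$ whenever $r\le i\le R$. Then $R<15D^2$.*

*Proof.* Otherwise, truncate to $R=15D^2$. Let $Y_i=w_i^\top\xi+\eta_i$, where $\xi\sim\mathcal N(0,V_0^{-1})$ and the $\eta_i\sim\mathcal N(0,1)$ are all independent. The innovations $E_r=Y_r-\mathbb E[Y_r\mid Y_1,\dots,Y_{r-1}]$ are independent with variances $1+\lambda_r$. Moreover,

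$$Y_i=E_i+\sum_{r<i}L_{ir}E_r,\qquad L_{ir}=\frac{w_i^\top V_{r-1}^{-1}w_r}{1+\lambda_r},$$

and Cauchy–Schwarz gives $|L_{ir}|\le2$.

Choose a Euclidean unit vector $t\in\mathbb R^{D+1}$ with $\sum_it_iw_i=0$. Put $\tilde t_r=t_r+\sum_{r<i\le D+1}L_{ir}t_i$. Then $\sum_it_i\eta_i=\sum_it_iY_i=\sum_r\tilde t_rE_r$, so

$$1=\sum_{r\le D+1}(1+\lambda_r)\tilde t_r^{\,2}.$$

We also have $\sum_{i\ge r}|t_i|\le|\tilde t_r|+3\sum_{i>r}|t_i|$. Iterating gives $1\le\|t\|_1\le3^{D+1}\max_r|\tilde t_r|$. Hence $\lambda_r\le9^{D+1}$ for some $r\le D+1$. For this $r$,

$$2^{R-D}\le\prod_{i=r}^R(1+\lambda_i)=\frac{\det V_R}{\det V_{r-1}}\le(1+2R\lambda_r)^D\le\big(31D^29^{D+1}\big)^D\le2^{12D^2}.$$

This contradicts $R-D\ge14D^2$. ∎

The next lemma finds a chain that approaches $x^*$ through the cone.

**Lemma A.2.** *Under Assumption 2.2, let $n=\lceil4d/\zeta\rceil$ and $h=2^{-a}\le\zeta/2$. Let $y\in(h/n)\mathbb Z^d$ be within $h/n$ of $x^*+hv/2$. Then $y\in S$. Moreover, $y$ lies on an $(n,a)$-chain in which all but at most $3/\zeta$ of the cubes up to and including $Q(y,h)$ are contained in $S$.*

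*Proof.* Round $-v$ to the nearest $u\in n^{-1}\mathbb Z^d$. Then $\|u\|=1$ and $\|u+v\|\le1/n$. For $0\le i<\ell$, put $t_i=(i+\frac12)h$. Since $ih<1/n$, we have $t_i\le\zeta$. Also,

$$\|y-ihu-(x^*+t_iv)\|\le(i+1)h/n\le\zeta t_i/2.$$

Thus $y-ihu\in S\subset\mathcal X$. If $i\ge2/\zeta$, then $h\le\zeta t_i/2$, so $Q(y-ihu,h)\subset S$. At most $3/\zeta$ indices remain.

Take a coordinate $j$ with $|u_j|=1$. As $i$ varies, $\lfloor(y-ihu)_j/h\rfloor$ runs through $\ell$ consecutive integers. One of them is divisible by $\ell$, and the corresponding point starts the required chain. ∎

We also use the classical curve selection lemma.

**Lemma A.3** ([17]). *Let $E\subset\mathbb R^d$ be defined near $x^*$ by a finite Boolean combination of analytic inequalities, and let $x^*\in\overline E$. There is a real-analytic map $\xi:(-1,1)\to\mathbb R^d$ with $\xi(0)=x^*$ and $\xi((0,1))\subset E$.*

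## A.2 Proof of Lemma 4.1

Write $Z=(z_1,\dots,z_{|Z|})$. Each $z_i$ was clear when it was appended. The quantity (2) does not increase when points are added, and it is at most $D/\rho^2\le2^J$ on the cube.

**The case $\hat m=1$.** Each appended point at least doubles the determinant of the matrix inverted in (2). The trace–determinant inequality gives $2^{|Z|}\le(1+|Z|/\rho^2)^D$. Thus $x=|Z|/D$ satisfies $2^x\le1+x2^J$. If $x\ge2J+4$, then $2^x\ge2^{x/2}2^{J+2}\ge4x2^J$, a contradiction. Hence $|Z|\le6DJ$.

**The general case.** For each $i$, fix a partition witnessing that $z_i$ was clear. View it as a coloring $\chi_i$ of $\{1,\dots,i-1\}$ with $\hat m$ colors. If an index set $I'$, possibly empty, lies in one color class of $\chi_i$, then the *level*

$$\big\lceil\log_2\lambda\big(z_i\mid(z_l)_{l\in I'}\big)\big\rceil$$

of $i$ relative to $I'$ belongs to $\{1,\dots,J\}$.

Suppose that $|Z|\ge(2\hat mJ)^{15\hat mD^2}$. We construct lists $I_1,\dots,I_{\hat m}$ and a pool $I$ of indices larger than all listed ones. They satisfy two conditions for every $j$:

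- For every $i\in I$, the coloring $\chi_i$ gives color $j$ to all of $I_j$.
- All $i\in I$ have the same level relative to $I_j$.

Start with empty lists and a most common level, so that $|I|\ge|Z|/J$. One step of the construction is as follows.

1. Remove the smallest index $l$ from $I$.
2. Let $j$ be a most common value of $\chi_i(l)$ over $i\in I$. Keep only the indices with this value, and append $l$ to $I_j$.
3. Keep only the indices with a most common level relative to the new $I_j$.

Both conditions are preserved. If $|I|\ge2$, the new pool has size at least $(|I|-1)/(\hat mJ)\ge|I|/(2\hat mJ)$. We can therefore make $15\hat mD^2$ steps, after which some list has at least $15D^2$ entries.

When an entry of this list was appended, it and all later entries were in the pool. They had the same level, at least $1$, relative to the earlier entries. Their feature vectors thus satisfy the hypotheses of Lemma A.1 with $V_0=\rho^2I$, which is a contradiction.

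**Waste.** We have $|\Gamma|\le2^{d(b+2)}$. A failed trial and the probes after it waste at most $2+d(b+2)\le5db$ queries. If $y\notin S$, there is at most one failed trial. Otherwise each failed trial adds a point to $Z$. Finally, no trial fails if $Q(y,h)\subset S$. ∎

## A.3 Proof of Lemma 4.2

Since $y\in S$, the algorithm can return only at line 2. Initially $\lambda(y\mid\emptyset)=\rho^{-2}>1$, and $y$ is first in the ordering. It is therefore tried, always successfully, until it leaves $W$.

Now consider any stage of the run. Each $z\in Z$ has an adjacent feasible point, and the segment between them meets $\partial S$. Hence $|g_j(z)|\le K\rho$ for some $j$. Assign $z$ to such a part $Z_j$. Then $|\vartheta_j^\top\phi(z)|\le2K\rho$ for $z\in Z_j$.

Let $x$ be a grid point within $h\rho/2$ of the path. By (3), $|\vartheta_j^\top\phi(x)|\ge3K\rho\sqrt M$ for every $j$. Cauchy–Schwarz and Lemma 4.1 give

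$$9K^2\rho^2M\le\lambda(x\mid Z_j)\Big(\rho^2\|\vartheta_j\|_2^2+\sum_{z\in Z_j}(\vartheta_j^\top\phi(z))^2\Big)\le5K^2\rho^2M\,\lambda(x\mid Z_j).$$

Thus $x$ is clear.

The closed cells $Q(x,h\rho/2)$ of these grid points cover the path, and each of them meets it. Their intersection graph is therefore connected. Intersecting cells have adjacent centers, so $x^\circ\in O$ at every stage. Consequently $x^\circ\notin W$ on return.

Finally, no $g_j$ vanishes on the path or on the segment from $x'$ to $x^\circ$. Their union is connected, avoids $\partial S$ and contains $y\in S$. Hence $x^\circ\in S$. ∎

## A.4 Proof of Proposition 4.3

In each case we choose a tuple $\theta$, a chain, and a center $y$ on it, independently of $W$. We check that the allowance exceeds the possible waste up to and including Explore at $y$. That call is then completed, and Lemma 4.2 applies. Since $W$ only shrinks, its conclusion persists to the end of the sweep. The constant $C$ may change from line to line.

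**(a)** Take $n$, $y$ and the chain from Lemma A.2, and let $q=\hat m=b=1$. By Lemma 4.1, the waste is bounded by a constant. Since $\pi_\theta\ge1/(Ca^2)$, the allowance suffices when $N_0\ge Ca^22^{a(d-1)}$. Choose the largest such $a$ and put $x^\circ=y$. The claim follows from $\|y-x^*\|\le2^{-a}$.

**(b)** Take $n$, $y$ and the chain from Lemma A.2. Let $q=\lceil s\rceil-1$, $\hat m=m$ and $b=\lfloor sa\rfloor$. Then $h^s\le\rho<2h^s$ and $M\le Ca^C$. Also $Q(y,h)\subset Q(x^*,2h)\subset U$.

The $g_j$ are $d$-Lipschitz. Their Taylor polynomials at $y$ satisfy the approximation hypothesis of Lemma 4.2 with some $K=K(d,s)\ge d$. Put

$$\tau=5K\rho\sqrt M/\zeta\le Ca^Ch^s.$$

Since $s>1$, we have $\tau\le h/4$ for $a\ge C$.

Consider the polygonal path from $y$ to $x^*+hv/2$ and then to $x^*+\tau v$. It lies in $Q(y,h)$. On its first segment, $|g_j|\ge\zeta h/2-dh/n\ge\zeta h/4\ge\zeta\tau$. On its second segment, $|g_j|\ge\zeta\tau$ by assumption. Thus (3) holds, and Lemma 4.2 provides $x^\circ$ with

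$$\|x^\circ-x^*\|\le\tau+\rho\le Ca^C2^{-as}.$$

The waste is at most $(3/\zeta)\,5dbM\le Ca^C$, and $\pi_\theta\ge1/(Ca^4)$. The allowance therefore suffices when $N_0\ge Ca^C2^{a(d-1)}$. Taking the largest such $a$ proves (b).

**(c)** Work in an open cube $U$ around $x^*$ on which Assumption 2.4 applies. Let $G$ be the product of those analytic functions that do not vanish identically, with the empty product equal to $1$. The label is locally constant where $G\ne0$, so $\partial S\cap U\subset\{G=0\}$.

The set $E=S\cap U\cap\{G\ne0\}$ is open and is a finite union of sets defined by strict analytic inequalities. Since $\{G=0\}$ is nowhere dense and $x^*$ is in the closure of the interior of $S$, we have $x^*\in\overline E$. Take $\xi$ from Lemma A.3. The analytic function $G\circ\xi$ vanishes to at most finite order at $0$. Hence, for some integer $e\ge1$,

$$|G(\xi(t))|\ge t^e/C,\qquad\|\xi(t)-x^*\|\le Ct\qquad(0<t\le1/2).$$

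We make three choices that do not depend on $N_0$.

- Choose $h=2^{-a}$ so that $Q(x^*,5h)\subset U$ and $G$ extends holomorphically to a neighborhood of the closed polydisc of radius $5h$ about $x^*$. Let $K_0$ bound $|G|$ on that polydisc.
- Choose $t_0\in(0,1/2]$ with $\xi([0,t_0])\subset Q(x^*,h/4)$, and $r\in(0,h/4]$ with $Q(\xi(t_0),r)\subset E$.
- Choose an integer $n\ge\max\{1/h,h/r\}$ and a point $y\in(h/n)\mathbb Z^d\cap Q(\xi(t_0),r)$.

Then $y\in S$. Since $\ell=1$, the point $y$ is a chain by itself.

Take $\hat m=1$ and $b=q$. By Cauchy's estimates, the Taylor coefficient of $G$ with multi-index $\alpha$ in the variable $(x-y)/h$ has modulus at most $K_04^{-|\alpha|}$. Truncation at degree $q$ has error at most $K_02^d2^{-q}$ on $Q(y,h)$. So $G$ satisfies the approximation and Lipschitz hypotheses of Lemma 4.2 with $K$ independent of $q$. Moreover, $M=6DJ\le Cq^{d+1}$.

Put $\tau=2^{-q/(2e)}$, which is below $t_0$ for $q\ge C$. Follow the segment from $y$ to $\xi(t_0)$, and then follow $\xi$ to $\xi(\tau)$. This path lies in $Q(x^*,h/2)\subset Q(y,h)$. Its first segment is a fixed compact subset of $E$, so $|G|\ge2^{-q/2}/C$ along the whole path. For $q\ge C$, this exceeds $5K2^{-q}\sqrt M$. Lemma 4.2 provides $x^\circ$ with $\|x^\circ-x^*\|\le C2^{-q/(2e)}$.

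The waste is at most $Cq^{d+2}$, the number of chains is constant, and $\pi_\theta\ge1/(Cq^4)$. The allowance suffices when $N_0\ge Cq^{d+6}$. Taking the largest such $q$ proves (c). ∎

## A.5 Proof of Theorem 4.4

Let $x^\circ$ be given by Proposition 4.3. Every completed sweep in phase $p$ ends with

$$W\cap\{x^\circ,\hat x_1,\dots,\hat x_{p-1}\}=\emptyset. \tag{6}$$

**Number of failures.** If $A$ contains one of the points in (6) at the start of a phase, that point survives line 2. Applying (6) to the second sweep shows that $\hat f_{\max}$ becomes finite. So $\hat x_p$ is defined and feasible, and it survives line 4. Since initially $x^\circ\in A$, this holds in every completed phase. All failures are therefore waste, and the total waste is at most $2PN_0\le N$.

**Confidence event.** Condition on the history before phase $p$. The queries of its first sweep depend only on this history and on $c$, because $\sigma_X$ does not depend on observed values. Lemma 2.1(1) thus applies. Take a union bound over $\mathcal D$ and the $P$ phases. With probability at least $1-\delta$, after line 2 of every phase,

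$$|f(x)-\hat f(x)|\le\beta2^{-p}+B/T\le2e_p\quad\text{for all }x\in A,\qquad e_p:=\beta2^{-p}. \tag{7}$$

We work on this event.

**Invariant.** We claim that at the start of phase $p$:

1. $A$ contains some $z\in\{x^\circ,\hat x_1,\dots,\hat x_{p-1}\}$ with $f(z)\ge f(x^\circ)$.
2. Every $x\in A$ satisfies $f(x)\ge f(x^\circ)-18e_p$.

For $p=1$, both hold because $2B\le9\beta$. Assume them for $p$. By (6), $z$ survives line 2, and $\hat f(z)\le\hat f_{\max}+e_p$ after line 3. By (7), every $x$ that survives line 4 satisfies

$$f(x)\ge\hat f_{\max}-6e_p\ge\hat f(z)-7e_p\ge f(x^\circ)-9e_p=f(x^\circ)-18e_{p+1}.$$

This is the second claim. If $f(\hat x_p)\ge f(z)$, the first claim holds with $\hat x_p$. Otherwise,

$$\hat f(z)\ge f(\hat x_p)-2e_p\ge\hat f_{\max}-4e_p,$$

so $z$ survives line 4.

**Number of successful trials.** Each successful trial $x$ in line 1 has $\sigma_X(x)>2^{-p}-1/T\ge2^{-p-1}$, where we use $T\ge16$. By Lemma 2.1(2), there are at most $(H-3)4^p$ of them.

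In line 3, each success raises $\hat f_{\max}$ by more than $e_p$. By (7), $\hat f$ has range of length at most $2B+4e_p$ on $A$. There are thus at most $2B/e_p+5\le3\cdot4^p$ successes. Hence phase $p$, complete or not, contains at most $H4^p$ successful trials.

**Cumulative regret.** Waste contributes at most $2BN$. Comparing the other queries with $x^\circ$ in place of $x^*$ costs at most $BLT\Delta(N_0)$. By the invariant, the phases with $2^p\le\sqrt{T/H}$ then contribute at most

$$18\beta\sum_{2^p\le\sqrt{T/H}}H2^p\le36\beta\sqrt{HT}.$$

Each remaining query, including those after phase $P$, contributes at most $18\beta\sqrt{H/T}$. Summing proves (5).

**Simple regret.** Let $p$ be the number of completed phases. The invariant gives $r_T\le9\beta2^{-p}+BL\Delta(N_0)$. This also holds for $p=0$, since $r_T\le2B$. If $p=P$, then $2^{-p}\le T^{-1/2}$. Otherwise,

$$T/2\le T-N\le\sum_{i\le p+1}H4^i\le\tfrac{16}{3}H4^p,$$

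so $2^{-p}\le\sqrt{32H/(3T)}$. In both cases (4) follows. ∎

## A.6 Proof of Theorem 4.6

**Construction.** Write $x=(x',x_d)$. Scale the given function to have norm at most $B$, and call it $f$. After permuting and reflecting coordinates, there is a cube $V=Q(x_0,4r)\subset\mathcal X$ near which $f$ is smooth and on which $\partial_df\ge\eta>0$. Choose $r'\in(0,r]$ so that

$$|f(u,x_{0,d})-f(x_0)|\le\eta r\quad\text{whenever }\|u-x_0'\|\le r'.$$

Let $h=c_0N^{-1/(d-1)}$. Take $c_0\le\min\{1,\eta r\}$ small enough, independently of $N$, that $Q(x_0',r')\subset\mathbb R^{d-1}$ contains $2(N+1)$ disjoint cubes $Q(u_i,h)$. Then $h^s\le\eta r$.

Fix a smooth $\psi:\mathbb R^{d-1}\to[0,1]$ that is supported in $(-1,1)^{d-1}$ and equals $1$ exactly at the origin. Define

$$g_i(x)=f(x_0)-f(x)+h^s\psi\big((x'-u_i)/h\big),$$

$$S_i=\{x\in V:g_i(x)\ge0\},\qquad S_0=\{x\in V:f(x)\le f(x_0)\}.$$

We have $S_0\subset S_i$, and the sets $S_i\setminus S_0$ are disjoint.

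**Verification of the assumptions.** On $S_i$, we have $f\le f(x_0)+h^s$, and equality requires $x'=u_i$. On that vertical line, $f$ is strictly increasing. It attains this value at exactly one point $x_i^*$, which lies in $Q(x_0,2r)$ by the choice of $r'$. So $x_i^*$ is the unique optimum.

Since $s\ge1$ and $h\le1$, the Lipschitz constants of the $g_i$ on $V$ are bounded by some $K$ independent of $i$ and $N$. For $s>1$, so are their $C^s$ norms. With $v=(0,\dots,0,-1)$, we have $g_i(x_i^*+tv)\ge\eta t$ for $0\le t\le r$.

Take $\zeta\le\min\{1,r/2,\eta/K\}$. Then Assumption 2.2 holds. If $s>1$, Assumption 2.3 holds with the single function $g_i/K$. Every infeasible point has regret at least $f(x_0)-f(x_0+rv)\ge\eta r\ge h^s$.

**Indistinguishability.** Run the algorithm on $(f,S_0)$. Mark $i$ if $S_i\setminus S_0$ contains one of the first $N$ failed queries or the final estimate. At most $N+1$ of the $2(N+1)$ indices are marked. Hence some fixed $i$ is unmarked with probability at least $1/2$.

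Couple the runs on $(f,S_0)$ and $(f,S_i)$ by using the same noise and internal randomness. They agree until the first query in $S_i\setminus S_0$, which is a failure under $S_0$. Suppose that $i$ is unmarked.

- If the run on $S_0$ has at least $N$ failures, the two runs agree through the $N$-th failure. Then $F_T\ge N$ on $S_i$.
- Otherwise, the runs agree throughout. Every query and the final estimate then lie in $S_0$ or outside $S_i$, so each has regret at least $h^s$ on $S_i$.

The theorem follows with $\kappa=c_0^s$. ∎
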